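# Bounding the Drift of a Sequential Kernel Conditional Independence Test via Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential kernel conditional independence test of He and Sutherland (2026) bets on a shifted and truncated score. Their main theorem bounds the drift of this bet under the null, and with it the Type I error. Its proof combines a Wasserstein Berry–Esseen theorem with a sensitivity analysis of an implicitly defined Gaussian shift. We give a short proof that uses neither. Completing a square shows that truncation costs at most a quarter of the variance, for every nonnegative shift, so only two moments of the score need to be bounded. The argument recovers the full theorem for the same test. It also removes the Berry–Esseen term and its hypotheses, and improves the dependence on the regularization parameter.

## 1 Introduction

How much can a gambler expect to win from a nearly fair game if large losses are forgiven? Does the answer require the payoffs to be close to Gaussian? These questions arise when we test *conditional independence* (CI), the null hypothesis $H_0: A\perp\!\!\!\perp B\mid C$, by betting on a stream of triples $(A,B,C)$.

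He and Sutherland (2026) proposed such a test, called SKCI. It computes a kernel score from estimated residuals, truncates it so that wealth stays nonnegative, and offsets the truncation with a shift fitted to a Gaussian model. Their Theorem 4.2 bounds the expected payoff under the null, and their Proposition 4.3 turns this into a Type I error bound.

Their proof, the only one we know of, follows the design of the test. It replaces the score by a Gaussian using a Berry–Esseen theorem. It then differentiates the Gaussian shift by the implicit function theorem, controls the derivative through the inverse Mills ratio, and compares the true and estimated variances.

In this paper, we replace all of these steps by the inequality
$$
\max\{x,-1\}\le x+\frac{x^2}{4}.
$$
The only property of the shift that we use is that it is nonnegative. We keep two elementary parts of the original argument, the computation of the mean and the compensated supermartingale, and prove both in full.

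## 2 Background

We first recall the betting framework and the earlier work closest to our argument.

### 2.1 Testing via Betting

In testing by betting (see Ramdas and Wang, 2025), wealth evolves along a filtration $(\mathcal F_t)$ as
$$
W_0=1,\qquad W_t=W_{t-1}(1+\lambda_tV_t).
$$
The payoff $V_t\ge-1$ is $\mathcal F_t$-measurable. The stake $\lambda_t\in[0,1]$ is *predictable*, meaning $\mathcal F_{t-1}$-measurable. The test rejects once $W_t\ge1/\alpha$.

We use two textbook facts about a nonnegative supermartingale $(M_t)$ with $M_0=1$. Optional stopping gives $\mathbb E M_\tau\le1$ for every bounded stopping time $\tau$. Ville's inequality (1939) gives $\Pr(\exists t:M_t\ge1/\alpha)\le\alpha$. Neither is needed for the drift bound itself.

### 2.2 Null Calibration for CI Testing

Without assumptions, CI tests with a continuous conditioning variable cannot be both valid and powerful (Shah and Peters, 2020). Sequential tests such as that of Shaer et al. (2023) therefore take the law of $A$ given $C$ to be known.

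When conditionals are estimated, the bias of a residual-product statistic is controlled by the product of two regression errors. This principle underlies the test of Shah and Peters (2020), and we use the kernel form of it given by He and Sutherland (2026, Appendix A.3). Reyero-Lobo et al. (2026) obtain product-type bounds for a different betting test, whose bounded payoffs need no truncation.

### 2.3 Quadratic Bounds on Payoffs

Bounding a truncated mean by two moments is classical. For centered $X$ with variance $\sigma^2$, the inequality of Scarf (1958) and Bowers (1969) gives
$$
\mathbb E\max\{X,-1\}\le\tfrac12\bigl(\sqrt{1+\sigma^2}-1\bigr).
$$
Our Lemma 4.1 is a relaxation of this inequality, which we prove directly.

Nonnegative quadratics also appear in mean estimation (Catoni, 2012). Zabolotnii (2026, Proposition 2) builds betting factors from $1+x+cx^2$ for $c\ge1/4$, and our quadratic is the endpoint of that family. Our contribution is the observation that it makes the Gaussian analysis of SKCI's drift unnecessary.

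## 3 Methodology

This section recalls the test of He and Sutherland (2026), which we leave unchanged.

The observations are i.i.d. copies of $Z=(A,B,C)$. At round $t$, the history $\mathcal F_{t-1}$ contains training points $x_1,\dots,x_n$ and a validation batch. A new batch $y_1,\dots,y_b$ then arrives, independent of $\mathcal F_{t-1}$.

**The Residual Kernel.** Let $\phi_A,\phi_B,\phi_C$ be measurable feature maps into separable Hilbert spaces. The conditional mean embeddings of the integrable features $\phi_A(A)$ and $\phi_B(B)$ are
$$
\mu_{A|C}(c)=\mathbb E[\phi_A(A)\mid C=c],\qquad \mu_{B|C}(c)=\mathbb E[\phi_B(B)\mid C=c].
$$
Their estimates $\mu^{(t)}_{A|C}$ and $\mu^{(t)}_{B|C}$ are predictable, as is any tuning of $\phi_C$. Set
$$
\psi^{(t)}(Z)=\bigl(\phi_A(A)-\mu^{(t)}_{A|C}(C)\bigr)\otimes\bigl(\phi_B(B)-\mu^{(t)}_{B|C}(C)\bigr)\otimes\phi_C(C)
$$
and $h^{(t)}(z,z')=\langle\psi^{(t)}(z),\psi^{(t)}(z')\rangle$. The regression errors are
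$$
\delta^{(t)}_{A|C}=\mu^{(t)}_{A|C}-\mu_{A|C},\qquad \delta^{(t)}_{B|C}=\mu^{(t)}_{B|C}-\mu_{B|C}.
$$

**The Normalized Score.** For a regularization parameter $\varepsilon>0$, define
$$
S_n=\frac1{n^2}\sum_{i,j=1}^nh^{(t)}(x_i,x_j),\qquad
V_t^{\rm raw}=\frac{1}{nb\,(S_n+\varepsilon)}\sum_{i=1}^n\sum_{j=1}^bh^{(t)}(x_i,y_j).
\tag{1}
$$

**Shifting and Truncating.** The payoff is
$$
V_t=\max\{V_t^{\rm raw}-\widehat\gamma_t,\,-1\}.
$$
SKCI estimates a variance $\widehat\sigma_t^2$ on the validation batch. It takes $\widehat\gamma_t$ to be the smallest $\gamma\ge0$ with $\mathbb E\max\{G-\gamma,-1\}\le0$ for $G\sim\mathcal N(0,\widehat\sigma_t^2)$. Thus $\widehat\gamma_t$ is predictable and nonnegative by definition.

## 4 Theoretical Analysis

The quantity to control is the drift
$$
\delta_t=\mathbb E_{H_0}[V_t\mid\mathcal F_{t-1}].
$$
Theorem 4.2 of He and Sutherland (2026) assumes
$$
\sup_zh^{(t)}(z,z)\le\kappa,\qquad\sup_c\|\phi_C(c)\|\le1.
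\tag{2}
$$
It also assumes that, given $\mathcal F_{t-1}$, the variable $\frac1n\sum_ih^{(t)}(x_i,Z)$ has nondegenerate variance and bounded third absolute central moment, the latter at most $\rho$ times the former. It concludes that, for universal constants $C_1,C_2>0$,
$$
\delta_t\le\frac{C_1\rho}{b\varepsilon}
+\frac{\sqrt\kappa}{\varepsilon}\bigl\|\delta^{(t)}_{A|C}\bigr\|\bigl\|\delta^{(t)}_{B|C}\bigr\|
+\frac{2C_2\kappa^2}{b\varepsilon^2}.
\tag{3}
$$

The norm of a regression error $f$ in (3) satisfies $\|f(c)\|\le\|f\|\,\|\phi_C(c)\|\le\|f\|$. We use instead the $L^2(P_C)$ norm, which we take to be finite and which is no larger:
$$
\|f\|_2:=\Bigl(\int\|f(c)\|^2\,dP_C(c)\Bigr)^{1/2}\le\|f\|.
$$

We state a scalar lemma, apply it to the score to obtain (3), and then pass to the Type I error. Appendix A contains all the proofs.

### 4.1 The Cost of Truncation

**Lemma 4.1 (Truncation Bound).** *If $V$ is a real random variable with finite variance and $\gamma\ge0$, then*
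$$
\mathbb E\max\{V-\gamma,-1\}\le|\mathbb EV|+\tfrac14\operatorname{Var}(V).
$$

The lemma applies to the actual law of the score at every batch size, so there is no approximation error to track.

### 4.2 Bounding the Drift

**Theorem 4.2 (Two-Moment Drift Bound).** *Assume $H_0$ and (2), and let $\widehat\gamma_t\ge0$ be any predictable shift. With $L_t=\sqrt{S_n}/(S_n+\varepsilon)$, almost surely*
$$
\delta_t\le L_t\bigl\|\delta^{(t)}_{A|C}\bigr\|_2\bigl\|\delta^{(t)}_{B|C}\bigr\|_2+\frac{\kappa L_t^2}{4b},
\qquad
L_t\le\min\Bigl\{\frac{\sqrt\kappa}{\varepsilon},\frac1{2\sqrt\varepsilon}\Bigr\}.
\tag{4}
$$

Substituting the first bound on $L_t$ gives
$$
\delta_t\le\frac{\sqrt\kappa}{\varepsilon}\bigl\|\delta^{(t)}_{A|C}\bigr\|_2\bigl\|\delta^{(t)}_{B|C}\bigr\|_2+\frac{\kappa^2}{4b\varepsilon^2}.
$$
**This proves (3), with $C_2=1/8$ and any $C_1\ge0$.** Nothing is lost in the constants. The original $C_2$ is an upper bound on $\phi(\xi)^2/\Phi(-\xi)-\xi\phi(\xi)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Taking $\xi=0$ shows that it is at least $1/\pi$.

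Substituting the second bound on $L_t$ halves both exponents of $1/\varepsilon$:
$$
\delta_t\le\frac{1}{2\sqrt\varepsilon}\bigl\|\delta^{(t)}_{A|C}\bigr\|_2\bigl\|\delta^{(t)}_{B|C}\bigr\|_2+\frac{\kappa}{16\,b\varepsilon}.
\tag{5}
$$

### 4.3 Finite-Sample Type I Error

The last step is the compensation argument of He and Sutherland. Here $U_t$ may be any of the drift bounds in (3), (4) or (5).

**Proposition 4.3 (Type I Error Bound).** *Let $\alpha\in(0,1)$, and let $U_t\ge0$ be predictable with $\delta_t\le U_t$ for all $t$. Then*
$$
\Pr\nolimits_{H_0}\Bigl(\exists t:\ W_t\ge\frac1\alpha\prod_{i=1}^t(1+\lambda_iU_i)\Bigr)\le\alpha.
\tag{6}
$$
*Moreover, with $R_T=\{\exists t\le T:W_t\ge1/\alpha\}$ and $D_T=\sum_{t=1}^T\lambda_tU_t$,*
$$
\mathbb E_{H_0}\bigl[\mathbf 1_{R_T}\,e^{-D_T}\bigr]\le\alpha.
\tag{7}
$$

He and Sutherland treat $D_T$ as nonrandom, in which case (7) is exactly their bound
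$$
\Pr\nolimits_{H_0}(R_T)\le\alpha\exp\Bigl(\sum_{t=1}^T\lambda_tU_t\Bigr).
$$
We keep the exponential inside the expectation so that the statement also covers data-dependent stakes and regression errors. In particular, $\Pr_{H_0}(R_T)\le\alpha e^d$ for any constant $d$ with $D_T\le d$ almost surely.

## 5 Discussion

The drift bound for SKCI depends only on the mean and variance of its score. It holds for every nonnegative predictable shift, including zero, so it does not measure the benefit of the Gaussian calibration.

The bounds also remain loose for small $\varepsilon$. Take $\kappa=1$ and the experimental settings of He and Sutherland, $b=20$ and $\varepsilon=10^{-6}$. With their constant, the last term of (3) exceeds $3\times10^{10}$, while that of (5) is $3125$. Neither explains the low rejection rates they observe under the null. Doing so would take a finer analysis of the shift and the learned stakes.

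## A Proofs of the Drift and Type I Error Bounds

### A.1 Completing the Square

*Proof of Lemma 4.1.* Put $X=V-\mathbb EV$ and
$$
Q=|\mathbb EV|+X+\frac{X^2}4=|\mathbb EV|+\Bigl(1+\frac X2\Bigr)^2-1.
$$
The first expression shows $Q\ge V\ge V-\gamma$, and the second shows $Q\ge-1$. Hence
$$
\mathbb E\max\{V-\gamma,-1\}\le\mathbb EQ=|\mathbb EV|+\tfrac14\operatorname{Var}(V).\qquad\square
$$

### A.2 Bounding the Mean and Variance

*Proof of Theorem 4.2.* Condition on $\mathcal F_{t-1}$ throughout. This fixes the training points, the map $\psi=\psi^{(t)}$ and the shift, while the $y_j$ remain i.i.d. copies of $Z$.

Let $m=\frac1n\sum_i\psi(x_i)$ and $w=m/(S_n+\varepsilon)$. By (1),
$$
S_n=\|m\|^2,\qquad\|w\|=L_t,\qquad V_t^{\rm raw}=\frac1b\sum_{j=1}^b\langle w,\psi(y_j)\rangle.
$$
By (2), $\|\psi(z)\|\le\sqrt\kappa$ for all $z$, so $L_t\le\|m\|/\varepsilon\le\sqrt\kappa/\varepsilon$. Also $S_n+\varepsilon\ge2\sqrt{S_n\varepsilon}$, so $L_t\le1/(2\sqrt\varepsilon)$.

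**Variance.** The summands are i.i.d. and bounded in absolute value by $\sqrt\kappa\,L_t$. Therefore
$$
\operatorname{Var}(V_t^{\rm raw})\le\frac{\kappa L_t^2}{b}.
$$

**Mean.** Under $H_0$ and given $C$, the two residuals in $\psi(Z)$ are independent, with means $-\delta^{(t)}_{A|C}(C)$ and $-\delta^{(t)}_{B|C}(C)$. The expectation of their tensor product therefore factors:
$$
\mathbb E[\psi(Z)\mid C]=\delta^{(t)}_{A|C}(C)\otimes\delta^{(t)}_{B|C}(C)\otimes\phi_C(C).
$$
Using $\|\phi_C(C)\|\le1$ and Cauchy–Schwarz,
$$
|\mathbb EV_t^{\rm raw}|
=|\langle w,\mathbb E\psi(Z)\rangle|
\le L_t\,\mathbb E\Bigl[\bigl\|\delta^{(t)}_{A|C}(C)\bigr\|\,\bigl\|\delta^{(t)}_{B|C}(C)\bigr\|\Bigr]
\le L_t\bigl\|\delta^{(t)}_{A|C}\bigr\|_2\bigl\|\delta^{(t)}_{B|C}\bigr\|_2.
$$

Lemma 4.1 with $V=V_t^{\rm raw}$ and $\gamma=\widehat\gamma_t$ now gives (4). $\square$

### A.3 Compensating the Wealth

*Proof of Proposition 4.3.* Let $M_t=W_t/\prod_{i=1}^t(1+\lambda_iU_i)$. Then $M_t\ge0$, $M_0=1$, and
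$$
\mathbb E_{H_0}[M_t\mid\mathcal F_{t-1}]=M_{t-1}\,\frac{1+\lambda_t\delta_t}{1+\lambda_tU_t}\le M_{t-1}.
$$
Ville's inequality gives (6).

For (7), let $\tau$ be the first $t\le T$ with $W_t\ge1/\alpha$, or $T$ if there is none. Since $1+u\le e^u$ and every $\lambda_iU_i\ge0$, we have $M_\tau\ge\mathbf 1_{R_T}e^{-D_T}/\alpha$. Optional stopping gives $\mathbb E_{H_0}M_\tau\le1$, and (7) follows. $\square$
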